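# Recovering Non-Unital Quantum Channels Using Unitary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase retrieval from squared inner products with unitary matrices has a blind spot: the lifted measurements vanish on a subspace of dimension $2(d^2-1)$. In quantum process tomography, this is the familiar fact that average gate fidelities give only the unital part of a channel. Existing recovery guarantees therefore assume that the signal is unitary or unital. We ask how much information is actually lost, once complete positivity is taken into account.

Usually none is lost. Our main result is a sharp threshold. With high probability, a random channel in dimension $d$ is determined by its average gate fidelities, among all channels, if its Kraus rank is below $d^2-(\sqrt2+o(1))d$. It is not determined if its Kraus rank is above $d^2-(\sqrt2-o(1))d$. For completely positive maps that need not preserve the trace, $\sqrt2$ is replaced by $2$. A uniformly random channel has a non-unital part of size $\Theta(d^{-1})$, and the fidelities leave an ambiguity of only $\Theta(d^{-3/2})$.

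We also find the exact worst-case thresholds, and we show that PhaseLift needs no unitality constraints. In particular, for $d\ge3$, it recovers every $d\times d$ matrix from $O(d^2)$ samples of any unitary 3-design.

## I. Introduction

### A. Phase Retrieval Using Unitary Measurements

Kimmel and Liu [1] introduced the problem of reconstructing a unitary matrix $K\in\mathbb C^{d\times d}$ from the numbers $|\operatorname{tr}(C^\dagger K)|^2$, for known unitaries $C$. In a side note, they gave two $2\times2$ matrices that no such measurement can distinguish, and they concluded that the class of signals has to be restricted. Their convex program accordingly constrains both partial traces of the lifted signal.

The same restriction appears in tomography. A completely positive map $\mathcal E(\rho)=\sum_jK_j\rho K_j^\dagger$ is described by its Choi matrix $\Gamma=\sum_j\operatorname{vec}(K_j)\operatorname{vec}(K_j)^\dagger$, whose rank is called the Kraus rank. In the normalization of [1], the measurements are
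$$
y_\Gamma(C)=d\,\operatorname{vec}(C)^\dagger\,\Gamma\operatorname{vec}(C)=d\sum_j|\operatorname{tr}(C^\dagger K_j)|^2 .
$$
For a channel (a trace-preserving map), $y_\Gamma(C)$ is an affine function of the average gate fidelity between $\mathcal E$ and $C$. Randomized benchmarking estimates these fidelities in a way that tolerates state preparation and measurement errors. However, linear inversion gives only the unital part of $\mathcal E$, and misses the *non-unital part* $\mathcal E(I/d)-I/d$ [2]–[4].

Positivity supplies some further information. Kimmel et al. [2] used it to bound the non-unital part of a qubit channel. They also observed numerically that the unital part of a random multi-qubit channel is not completely positive. We ask a stronger question: *when do the measurements determine the entire map?*

We treat two models together, indexed by the number $\nu$ of partial traces that are unknown:
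$$
\mathcal P_1=\{\Gamma\succeq0:\operatorname{tr}_1\Gamma=I\},\qquad \mathcal P_2=\{\Gamma\succeq0\}.
$$
Thus $\mathcal P_1$ consists of channels, and $\mathcal P_2$ of all completely positive maps. The *fiber* of $\Gamma\in\mathcal P_\nu$ is
$$
\mathcal F_\nu(\Gamma)=\{\Gamma'\in\mathcal P_\nu:\ y_{\Gamma'}(C)=y_\Gamma(C)\text{ for all unitaries }C\}.
$$
We call $\Gamma$ *identifiable* if its fiber is a single point. Note that $\Gamma'$ may have any rank. The fiber is unchanged if $C$ ranges over a unitary 2-design only, so an identifiable map can be found by semidefinite programming.

### B. PhaseLift Without Unitality Constraints

We begin with the worst case, where the answer is elementary.

**Proposition I.1.** *Let $d\geq 2$ and $\nu\in\{1,2\}$. Every $\Gamma\in\mathcal P_\nu$ of rank at most $d-\nu$ is identifiable. Some $\Gamma\in\mathcal P_\nu$ of rank $d-\nu+1$ is not.*

Taking $\nu=2$ and rank one, we see that the obstruction found in [1] occurs only for $d=2$. In larger dimensions, recovery is also stable, and it needs few measurements. Let $\mathcal A(\Gamma)=[y_\Gamma(C_i)]_{i=1}^m$.

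**Theorem I.2.** *There are numerical constants $c_1,c_2,c_3>0$ with the following property. Let $1\le r\le d/3$ and $m\ge c_1rd^2$. Draw $C_1,\dots,C_m$ independently from a unitary 4-design, or from a unitary 3-design if $r=1$.*

*Then, with probability at least $1-e^{-c_2m}$, the following holds for all $\Gamma\succeq0$ of rank at most $r$, and all data $b$ with $\|b-\mathcal A(\Gamma)\|_2\le\eta$. Every $\Gamma'\succeq0$ with $\|b-\mathcal A(\Gamma')\|_2\le\eta$ satisfies*
$$
\|\Gamma'-\Gamma\|_F\le c_3\,\eta/\sqrt m .
$$

For comparison, [1] and [3] recover unitary signals from $O(d^2\log d)$ samples of a 4-design and of the multi-qubit Clifford group, respectively. Theorem I.2 covers both ensembles and arbitrary matrices. The proof combines a new bound on the invisible component with known tools: the small-ball method as used in [5], third moments as in [6], and a covariance estimate [7] to remove the logarithm, as Huang and Li did for projective designs [8].

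### C. Random Channels and a Sharp Threshold

Typical maps behave much better than the worst case. We use the standard ensemble [9]. Let $G_1,\dots,G_r$ be independent $d\times d$ complex Gaussian matrices, and let
$$
W=\sum_{j=1}^r\operatorname{vec}(G_j)\operatorname{vec}(G_j)^\dagger,\qquad T=\operatorname{tr}_1W.
$$
A *random element of $\mathcal P_\nu$ of rank $r$* is
$$
\Gamma=\begin{cases}(I\otimes T^{-1/2})\,W\,(I\otimes T^{-1/2})&\text{if }\nu=1,\\ W/(rd)&\text{if }\nu=2.\end{cases}
$$
For $\nu=1$, this is the channel obtained from a Haar-random Stinespring isometry with an $r$-dimensional environment [9]. Our main result says that identifiability persists until the rank is almost full.

**Theorem I.3.** *Let $d$ be sufficiently large, let $\nu\in\{1,2\}$, and let $\Gamma$ be a random element of $\mathcal P_\nu$ of rank $r\le d^2$. Then the following statements hold with probability $1-O(e^{-d})$.*

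*(a) If $r\le d^2-\sqrt{2\nu}\,d-d^{6/7}$, then $\Gamma$ is identifiable.*

*(b) If $r\ge d^2-\sqrt{2\nu}\,d+d^{6/7}$, then $\mathcal F_\nu(\Gamma)$ contains a positive definite matrix, and has the largest possible dimension $\nu(d^2-1)$.*

The constant has a simple explanation. An invisible perturbation must be positive semidefinite on $\ker\Gamma$. If this kernel has dimension $k$, we are asking whether a subspace of dimension about $\nu d^2$ meets the cone of positive semidefinite $k\times k$ matrices. For a uniformly random subspace, the transition occurs at $\nu d^2=k^2/2$ [10]. The difficulty is that our subspace is not uniformly random. It is a quadratic function of $O(d^3)$ Gaussian variables, in a Grassmannian of dimension $\Theta(d^4)$.

The closest related problem is ellipsoid fitting, which arises in the same way when the invisible matrices are diagonal [11]. Bandeira and Maillard found its threshold for approximate fits by a Gaussian comparison [12], and the threshold for exact fits was proved recently [13]–[15]. There the constraints are independent. Here they are uncorrelated but dependent, and the invisible matrices do not commute.

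Our proof uses Gordon's inequality [16], together with an interpolation method for functions of Gaussian variables [17], [18]. As is common in universality proofs, the comparison works only for non-spiky directions. We show that the remaining spikes, which here are low-rank matrices, do not move the threshold in either direction.

### D. Channels of Full Rank

When $r=d^2$, the above ensemble is the uniform (Lebesgue) distribution on the set of all channels [9]. Such a channel is almost surely not identifiable. Nevertheless, its non-unital part is determined up to a vanishing relative error.

**Theorem I.4.** *Let $\mathcal E$ be a uniformly random channel, with Choi matrix $\Gamma$. Then with probability $1-O(1/d)$,*
$$
\|\mathcal E(I/d)-I/d\|_*\asymp d^{-1}\qquad\text{and}\qquad \operatorname{diam}\mathcal F_1(\Gamma)\asymp d^{-3/2},
$$
*where the diameter is measured in the diamond norm.*

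The new statement here is the second one. The non-unitality of random channels has been studied in [9], [19], and we include a short proof of the first estimate for completeness. Together, the two estimates show that the unital part of $\mathcal E$ is not a channel, in agreement with the numerical observation in [2].

### E. Application to Quantum Process Tomography

These results show that randomized benchmarking data can, in principle, determine non-unital noise. In Section VI we add a deterministic bound that applies to noisy gates of any Kraus rank. We also obtain thresholds for the quantum Doeblin coefficient, and for a random matrix space to be spanned by the Kraus operators of a channel.

### F. Outlook

Theorems I.3 and I.4 are asymptotic, and they use the fidelities with a complete 2-design. It would be useful to know how many fidelities are needed at intermediate ranks, and how well one can do with statistical noise. We prove a polynomial stability bound in (IV.8), but we do not claim that it is optimal. We also expect the transition window to be much narrower than $d^{6/7}$.

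## II. Outline of the Paper

Section III identifies the invisible subspace, and proves Proposition I.1 and Theorem I.2. Section IV proves Theorem I.3, and Section V proves Theorem I.4. Section VI contains the applications. An eigenvalue estimate is deferred to the Appendix.

### A. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Hermitian matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, and $H=H_+-H_-$ is the decomposition into positive and negative parts.

The map $\operatorname{vec}$ lists entries row by row, so $\operatorname{vec}(AKB)=(A\otimes B^T)\operatorname{vec}(K)$. The first tensor factor of a Choi matrix is the output. A Gaussian matrix has independent complex Gaussian entries of mean $0$ and variance $1$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide numerical constants, and $c>0$ is a numerical constant whose value may change.

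We freely use volumetric bounds on nets, Gaussian concentration, the Gaussian Poincaré inequality, and the following standard facts [20], [21].

* *Bernstein's inequality.* If $v$ is a Gaussian vector and $Q$ is Hermitian, then $|v^\dagger Qv-\operatorname{tr}Q|\lesssim\|Q\|_F\sqrt s+\|Q\|s$ with probability at least $1-2e^{-s}$.
* *Wishart bound.* If $G$ is a $p\times q$ Gaussian matrix with $p\le q$, then $\|GG^\dagger-qI\|\lesssim\sqrt{pq}$ with probability at least $1-2e^{-p}$.
* *Haar concentration.* A 1-Lipschitz function of a Haar-random $p\times p$ unitary deviates from its mean by more than $s$ with probability at most $2e^{-cps^2}$.

## III. Recovery of All Low-Rank Maps

### A. The invisible subspace

With $A$ and $B$ ranging over traceless Hermitian $d\times d$ matrices, let
$$
\mathcal N_1=\{A\otimes I\},\qquad \mathcal N_2=\{A\otimes I+I\otimes B\}.
$$
Every Hermitian $H$ has an orthogonal decomposition
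$$
H=d^{-2}(\operatorname{tr}H)I+N+H_0,
$$
where $N\in\mathcal N_2$ and both partial traces of $H_0$ vanish. Since $y_{A\otimes B}(C)=d\operatorname{tr}(C^\dagger ACB^T)$, we have $y_N=0$, and $y_{H_0}$ is a linear combination of matrix coefficients of the adjoint representation. Schur orthogonality gives the known formula [3], [4]
$$
\|y_H\|_{L^2}^2=(\operatorname{tr}H)^2+\tfrac{d^2}{d^2-1}\|H_0\|_F^2\ \ge\ \|H-N\|_F^2 . \tag{III.1}
$$
The $L^2$ norm may be taken over Haar measure or over any 2-design. It follows that
$$
\mathcal F_\nu(\Gamma)=\{\Gamma+N:\ N\in\mathcal N_\nu,\ \Gamma+N\succeq0\}.
$$

*Proof of Proposition I.1:* If $\Gamma+N\succeq0$, then $N$ has at most $\operatorname{rank}\Gamma$ negative eigenvalues. (This is the usual criterion for uniqueness under positivity; see [22].) A nonzero element of $\mathcal N_1$ has at least $d$ negative eigenvalues.

A nonzero element of $\mathcal N_2$ has eigenvalues $a_i+b_j$, where $\sum a_i=\sum b_j=0$. Let $a_1+b_1=-t<0$ be the smallest one. The $2d-1$ eigenvalues with $i=1$ or $j=1$ sum to $-(d-1)t$, and each is at least $-t$. So at least $d-1$ of them are negative. This proves identifiability.

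For sharpness, let $P\ne P'$ be rank-one projectors. The channels $P\otimes I$ and $P'\otimes I$ have rank $d$, and differ by an element of $\mathcal N_1$. The matrices $P\otimes(I-P)$ and $(I-P)\otimes P$ have rank $d-1$, and differ by an element of $\mathcal N_2$. $\square$

### B. Feasible directions

We turn to Theorem I.2. Suppose that $H$ has at most $r\le d/3$ negative eigenvalues. We claim that
$$
\|H\|_*\lesssim\sqrt r\,\|y_H\|_{L^2},\qquad \|H\|_F\lesssim\|y_H\|_{L^2}. \tag{III.2}
$$
Let $h=\operatorname{tr}H_-$, and let $\Pi$ project onto the negative eigenspace. Both partial traces of $H$ are $\succeq-hI$, and
$$
H=H_0+\tfrac1d(\operatorname{tr}_2H)\otimes I+\tfrac1dI\otimes\operatorname{tr}_1H-\tfrac{\operatorname{tr}H}{d^2}I .
$$
Therefore
$$
h=-\operatorname{tr}(\Pi H)\le\sqrt r\,\|H_0\|_F+\tfrac{2r}dh+\tfrac r{d^2}|\operatorname{tr}H| .
$$
Since $2r/d\le2/3$ and $\|H\|_*=\operatorname{tr}H+2h$, the first claim follows from (III.1). The second then follows from (III.1) and
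$$
\|N\|_F^2\le\tfrac1d\big(\|\operatorname{tr}_1H\|_F^2+\|\operatorname{tr}_2H\|_F^2\big)\le\tfrac2d\|H\|_*^2 .
$$

Let $\mathcal H$ be the set of all such $H$ with $\|y_H\|_{L^2}=1$. Mendelson's small-ball inequality [23, Prop. 5.1] says that, with probability at least $1-e^{-t^2/2}$,
$$
\inf_{H\in\mathcal H}\|\mathcal A(H)\|_2\ge\tfrac14q\sqrt m-2w_m-\tfrac14t . \tag{III.3}
$$
Here, with independent random signs $\varepsilon_i$,
$$
q=\inf_{H\in\mathcal H}\Pr\big[|y_H(C)|\ge\tfrac12\big],\qquad w_m=\mathbb E\sup_{H\in\mathcal H}\frac1{\sqrt m}\sum_i\varepsilon_iy_H(C_i).
$$

### C. Lower-bounding $q$

On a compact manifold with Ricci curvature at least $\varrho>0$, the heat semigroup is a contraction from $L^2$ to $L^4$ once $e^{2\varrho t}\ge3$ [24, Ch. 5]. For $SU(d)$ with the Killing metric, we have $\varrho=1/4$, and matrix coefficients of the adjoint representation have Laplace eigenvalue $1$. Hence $\|y_{H_0}\|_{L^4}\le9\|y_{H_0}\|_{L^2}$, and
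$$
\|y_H\|_{L^4}\le10\|y_H\|_{L^2}
$$
for Haar measure, and so for every 4-design.

For a 3-design and $H\succeq0$, the third moment of the nonnegative function $y_H$ equals its Haar value. So $\|y_H\|_{L^3}\lesssim\operatorname{tr}H$. Applying this to $H_\pm$ gives $\|y_H\|_{L^3}\lesssim\|H\|_*$ for all Hermitian $H$, and this is $O(1)$ on $\mathcal H$ when $r=1$. In both cases, the Paley–Zygmund inequality gives $q\gtrsim1$.

### D. Upper-bounding $w_m$

The vectors $a_i=\sqrt d\operatorname{vec}(C_i)$ satisfy $\mathbb Ea_ia_i^\dagger=I$ and $\|a_i\|_2=d$. By the previous step, $\mathbb E|a_i^\dagger x|^6\lesssim1$ for unit vectors $x$.

Tikhomirov's theorem [7] concerns $m\ge2p$ independent copies $u_i$ of a centered isotropic vector in $\mathbb R^p$ whose marginals have sixth moments $O(1)$. It gives
$$
\Big\|\sum_i(u_iu_i^T-I)\Big\|\lesssim\max_i\|u_i\|_2^2+\sqrt{mp}
$$
with probability at least $1-1/p$. We multiply each $\sqrt2a_i$ by an independent uniform phase, and view it as a vector in $\mathbb R^{2d^2}$. This gives $\|\sum_i(a_ia_i^\dagger-I)\|\lesssim d\sqrt m$ with probability at least $1-1/(2d^2)$.

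For a sum of independent symmetric terms, the expected norm is at most a constant times the sum of its $23/24$ quantile and the expected norm of the largest term [25, Prop. 6.8]. For $d\ge5$, we apply this to the difference of two independent copies of our sum. Symmetrization then yields
$$
\mathbb E\Big\|\sum_i\varepsilon_ia_ia_i^\dagger\Big\|\lesssim d\sqrt m .
$$
For $d<5$, this bound is immediate from the Frobenius norm. By (III.2), $w_m\lesssim d\sqrt r$.

### E. Final result

Take $t=q\sqrt m/2$ in (III.3), and take $c_1$ large. Then $\|\mathcal A(H)\|_2\gtrsim\sqrt m\,\|H\|_F$ for every $H$ with at most $r$ negative eigenvalues. This applies to $H=\Gamma'-\Gamma$, for which $\|\mathcal A(H)\|_2\le2\eta$. Theorem I.2 follows. $\square$

## IV. The Threshold for Random Maps

Throughout this section, $d$ is large, and "with high probability" means with probability $1-O(e^{-d})$.

### A. A min-max problem for two cones

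Let $d\le k\le3d$, and let $V$ be a $d^2\times k$ Gaussian matrix. For $N\in\mathcal N_\nu$ and Hermitian $\sigma\in\mathbb C^{k\times k}$, define
$$
X(N,\sigma)=X(\sigma,N)=\operatorname{tr}(\sigma V^\dagger NV)=v^\dagger(N\otimes\sigma^T)v,
$$
where $v=\operatorname{vec}(V)$. This process is centered, with covariance $\langle N,N'\rangle\langle\sigma,\sigma'\rangle$.

We consider two cones. One is the whole space $\mathcal N_\nu$. The other is the positive semidefinite cone $\mathcal S$ in the space of Hermitian $k\times k$ matrices. For either cone $\mathcal K$, let $g_{\mathcal K}$ be the projection onto $\mathcal K$ of a standard Gaussian vector $g$ in its ambient real space. Set $\omega(\mathcal K)^2=\mathbb E\|g_{\mathcal K}\|_F^2$, so that
$$
\omega(\mathcal N_\nu)=\sqrt{\nu(d^2-1)},\qquad\omega(\mathcal S)=k/\sqrt2 .
$$
Both halves of Theorem I.3 will follow from one statement.

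**Proposition IV.1.** *Let $(\mathcal K,\mathcal K')$ be $(\mathcal N_\nu,\mathcal S)$ or $(\mathcal S,\mathcal N_\nu)$. Suppose that $\gamma=\omega(\mathcal K')-\omega(\mathcal K)\ge\frac12d^{6/7}$. Then with high probability, for all $u\in\mathcal K$,*
$$
\phi(u):=\max_{w\in\mathcal K',\ \|w\|_F\le1}X(u,w)\ \gtrsim\ \gamma\|u\|_F .
$$

The proof occupies Sections IV-B to IV-F.

### B. Concentration

Let $\Omega$ be the set of $V$ such that $|(x\otimes x')^\dagger Vz|\le c_4\sqrt d$ for all unit vectors $x,x'\in\mathbb C^d$ and $z\in\mathbb C^k$. This set is closed and convex, and contains $0$. A union bound over $1/6$-nets of the three spheres gives $\Pr[V\notin\Omega]\le e^{-d}$, for a suitable constant $c_4$.

Write $A=\sum_ia_ix_ix_i^\dagger$ and $\sigma=\sum_js_jz_jz_j^\dagger$ in their eigenbases. For $V\in\Omega$,
$$
\|(A\otimes I)V\sigma\|_F^2=\sum_{i,j}a_i^2s_j^2\,\|(x_i^\dagger\otimes I)Vz_j\|_2^2\le c_4^2\,\|A\otimes I\|_F^2\,\|\sigma\|_F^2 .
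$$
The same holds for $I\otimes B$. The function $V\mapsto\operatorname{tr}(\sigma V^\dagger MV)$ has gradient $2MV\sigma$. It is therefore $O(1)$-Lipschitz on $\Omega$, provided that $\|\sigma\|_F\le2$ and $M$ is of one of the following types:

* $M\in\mathcal N_2$, with $\|M\|_F\le2$;
* $M=A\otimes D$, with $A,D$ Hermitian, $\|A\otimes I\|_F\le1$ and $\|D\|\le1$.

Let $F$ be obtained from such functions by adding constants and taking maxima and minima. Then
$$
\Pr\big[V\in\Omega,\ |F-\mathbb EF|\ge s\big]\le2e^{-cs^2}. \tag{IV.1}
$$
To see this, let $\pi$ be the nearest-point projection onto $\Omega$. The function $F\circ\pi$ is $O(1)$-Lipschitz everywhere, so it obeys Gaussian concentration. Its mean differs from $\mathbb EF$ by at most $O(\mathbb E[\|V\|_F^2\,1_{V\notin\Omega}])=O(1)$.

As a first application, consider the trilinear form $\operatorname{tr}(\sigma V^\dagger(A\otimes D)V)$, with $A$ traceless. It has mean zero. The three unit balls, for the norms $\|\sigma\|_F$, $\|A\otimes I\|_F$ and $\|D\|$, have $1/6$-nets of size $e^{O(d^2)}$. So (IV.1), with $s\asymp d$, shows that with high probability
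$$
\|V^\dagger(A\otimes D)V\|_F\lesssim d\,\|A\otimes I\|_F\,\|D\| \tag{IV.2}
$$
for all such $A$ and $D$. The same holds with the tensor factors exchanged. In particular, $\phi$ is $O(d)$-Lipschitz with high probability.

### C. Separating the spikes

We measure spikiness by the norms $\|N\|_\sharp=\sqrt d\,\|N\|$ and $\|\sigma\|_\sharp=\|\sigma\|$. On both spaces, $\|u\|_\sharp\le\sqrt2\|u\|_F$. Set $\theta=d^{-1/3}$. We split each $u\in\mathcal K$ with $\|u\|_F=1$ into a spike $u_0$ and a remainder $u_1$.

If $\mathcal K=\mathcal S$, let $u_0$ be the spectral part with eigenvalues above $\theta$. If $\mathcal K=\mathcal N_\nu$, write $u=d^{-1/2}(A\otimes I+I\otimes B)$. Let $A_0$ and $B_0$ be the spectral parts of $A$ and $B$ with eigenvalues of modulus above $\theta$. Define $u_0$ by replacing $A$ and $B$ with the traceless parts of $A_0$ and $B_0$. All these spectral parts have rank at most $\theta^{-2}$.

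In both cases, $u_0$ and $u_1=u-u_0$ lie in the unit ball of $\mathcal K$, and
$$
\|u_1\|_\sharp\le4\theta,\qquad|\langle u_0,u_1\rangle|\le\theta .
$$
Indeed, the inner product is zero in the first case. In the second, it equals $((\operatorname{tr}A_0)^2+(\operatorname{tr}B_0)^2)/d\le\theta^{-2}/d=\theta$.

Choose $1/d$-nets $\mathcal U_0$ and $\mathcal U_1$ inside the sets of all spikes and all remainders. The rank bound gives
$$
\log|\mathcal U_0|\lesssim d^{5/3}\log d,\qquad\log|\mathcal U_1|\lesssim L:=d^2\log d .
$$
Call $u_0\in\mathcal U_0$ and $u_1\in\mathcal U_1$ *compatible* if $|\langle u_0,u_1\rangle|\le3\theta$. Every unit vector of $\mathcal K$ is within $2/d$ of the sum of a compatible pair.

For the maximizing variable, we can simply discard the spiky points. Let $\mathcal W$ be a $1/d$-net inside
$$
\{w\in\mathcal K':\ \|w\|_F\le1,\ \|w\|_\sharp\le c_5/\sqrt d\},
$$
with $\log|\mathcal W|\lesssim L$. With high probability, $\|g_{\mathcal K'}\|_F\ge d/2$ by concentration, and $\|g_{\mathcal K'}\|_\sharp\lesssim\sqrt d$ by the norm bound for Gaussian Hermitian matrices. So for large $c_5$, the above set contains $g_{\mathcal K'}/\|g_{\mathcal K'}\|_F$ with high probability. The inner product of this vector with $g$ is $\|g_{\mathcal K'}\|_F$, which has variance at most $1$. Passing to the net costs $\mathbb E\|g\|_F/d=O(1)$. Hence
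$$
\mathbb E\max_{w\in\mathcal W}\langle g,w\rangle\ge\omega(\mathcal K')-O(1). \tag{IV.3}
$$

### D. Comparison with a Gaussian process

Fix $u_0\in\mathcal U_0$. In this step and the next, $u$ ranges over the elements of $\mathcal U_1$ compatible with $u_0$, and $w$ ranges over $\mathcal W$. Define
$$
\psi(u,w)=X(u_0,w)-\gamma\|u\|_F,\qquad F=\min_u\max_w\,[\psi(u,w)+X(u,w)].
$$
Let $Z$ be a centered Gaussian process, independent of $V$, with the same covariance as $X$. Define $\tilde F$ by replacing the last term $X(u,w)$ with $Z(u,w)$. The spike term in $\psi$ is left unchanged. We will show that
$$
|\mathbb EF-\mathbb E\tilde F|\lesssim\delta:=d^{5/6}\log d . \tag{IV.4}
$$

We smooth the min-max using
$$
f(z)=-\frac1\beta\log\sum_u\Big(\sum_we^{\beta z_{uw}}\Big)^{-1}.
$$
This is a soft minimum of soft maxima, and it differs from $\min_u\max_wz_{uw}$ by $O(L/\beta)$. The gradient of a soft maximum or minimum is a probability vector, and the absolute values of its Hessian entries sum to at most $2\beta$. By the chain rule, $\sum_{i,j}|\partial_i\partial_jf|\le4\beta$.

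For an index $i=(u,w)$, write $X_i=X(u,w)=v^\dagger Q_iv$ and $X(u_0,w)=v^\dagger Q_i^0v$. These matrices are Hermitian and traceless, with Frobenius norm at most $1$. Since $\|N\otimes\sigma^T\|=d^{-1/2}\|N\|_\sharp\|\sigma\|_\sharp$, we have
$$
\|Q_i\|\lesssim\theta/d,\qquad\|Q_i^0\|\lesssim1/d .
$$
Set $\tau_{ij}=\operatorname{Re}v^\dagger Q_iQ_jv$ and $\tau^0_{ij}=\operatorname{Re}v^\dagger Q_iQ_j^0v$. Then $\mathbb E\tau_{ij}=\mathbb EZ_iZ_j$, and $|\mathbb E\tau_{ij}^0|\le3\theta$ by compatibility. The products $Q_iQ_j$ and $Q_iQ_j^0$ have Frobenius norm $O(\theta/d)$ and operator norm $O(\theta/d^2)$. There are $e^{O(L)}$ pairs $(i,j)$, so Bernstein's inequality gives
$$
\mathbb E\max_{i,j}\big(|\tau_{ij}-\mathbb E\tau_{ij}|+|\tau_{ij}^0|\big)\lesssim\theta+\frac{\theta\sqrt L}d+\frac{\theta L}{d^2}\lesssim\theta\log d . \tag{IV.5}
$$

For Hermitian matrices $M_j$, a traceless Hermitian $Q$, and a smooth function $\chi$ with bounded derivatives, Gaussian integration by parts gives
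$$
\mathbb E\big[(v^\dagger Qv)\,\chi\big((v^\dagger M_jv)_j\big)\big]=\sum_j\mathbb E\big[\partial_j\chi\cdot\operatorname{Re}v^\dagger QM_jv\big].
$$
We apply this along the path $Y_i(t)=\psi_i+\sqrt t\,X_i+\sqrt{1-t}\,Z_i$, and also integrate by parts in $Z$. The result is
$$
\frac d{dt}\mathbb Ef(Y(t))=\frac12\sum_{i,j}\mathbb E\Big[\partial_i\partial_jf(Y(t))\,\big(\tau_{ij}-\mathbb E\tau_{ij}+t^{-1/2}\tau^0_{ij}\big)\Big].
$$
Integrating over $0<t<1$ and using (IV.5), we obtain
$$
|\mathbb EF-\mathbb E\tilde F|\lesssim L/\beta+\beta\theta\log d .
$$
The choice $\beta=d/\sqrt\theta$ proves (IV.4).

### E. Lower-bounding $\mathbb E\tilde F$

Let $g$ and $h$ be standard Gaussian vectors in the ambient spaces of $\mathcal K'$ and $\mathcal K$, and let $\xi$ be a real standard Gaussian. Take them independent of each other and of $V$ and $Z$. Gordon's inequality [16] states that, for any fixed function $\psi$,
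$$
\begin{aligned}
&\mathbb E\min_u\max_w\big[\psi+Z(u,w)+\xi\|u\|_F\|w\|_F\big]\\
&\qquad\ge\mathbb E\min_u\max_w\big[\psi+\|u\|_F\langle g,w\rangle+\|w\|_F\langle h,u\rangle\big].
\end{aligned}
$$
We apply it conditionally on $V$. On the right, we choose $w=w_*$, the maximizer of $\langle g,w\rangle$ over $\mathcal W$. Since $w_*$ is independent of $V$, we have $\mathbb EX(u_0,w_*)=0$. This is why the spike does not affect the threshold.

Also, $\langle h,u\rangle\ge-\|u\|_F\|(-h)_{\mathcal K}\|_F$ for $u\in\mathcal K$. Therefore
$$
\mathbb E\tilde F\ge\mathbb E\min\{\zeta,0\}-\mathbb E|\xi|,\qquad\zeta=\langle g,w_*\rangle-\|(-h)_{\mathcal K}\|_F-\gamma .
$$
By (IV.3) and the definition of $\gamma$, we have $\mathbb E\zeta\ge-O(1)$. By the Poincaré inequality, $\operatorname{Var}\zeta\le2$. Hence $\mathbb E\tilde F\ge-O(1)$, and (IV.4) gives $\mathbb EF\ge-O(\delta)$.

Now apply (IV.1) with $s=\delta$. Since $\log|\mathcal U_0|=o(\delta^2)$, we may take a union bound over all spikes. With high probability, every compatible pair satisfies
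$$
\phi(u_0+u_1)\ge\gamma\|u_1\|_F-O(\delta). \tag{IV.6}
$$

### F. Directions that are dominated by a spike

The bound (IV.6) is useless when $u_1$ is small. For that case, we show that $\mathbb E\phi(u)\gtrsim d$ for every fixed $u\in\mathcal K$ with $\|u\|_F=1$.

Suppose first that $u=\sigma\in\mathcal S$. Let $e_1,\dots,e_p$ be an orthonormal basis of $\mathcal N_\nu$. Each $X(e_j,\sigma)$ has second moment $1$ and fourth moment $O(1)$, so its expected modulus is $\gtrsim1$. The claim follows from $\phi(\sigma)\ge p^{-1/2}\sum_j|X(e_j,\sigma)|$.

Suppose next that $u=N\in\mathcal N_\nu$. Then $\phi(N)=\|M_+\|_F$, where $M=V^\dagger NV$. We have $\mathbb E\operatorname{tr}M=0$ and $\mathbb E\operatorname{tr}M^2=k^2$. Since $\|N\|\le\sqrt{2/d}$, Bernstein's inequality on a net of the sphere of $\mathbb C^k$ gives $\mathbb E\|M\|^4\lesssim d^2$. Thus $\mathbb E\operatorname{tr}M^4\lesssim d^3$. By Hölder's inequality,
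$$
\mathbb E\|M_+\|_F\ge\frac{\mathbb E\|M\|_*}{2\sqrt k}\ge\frac{(\mathbb E\operatorname{tr}M^2)^{3/2}}{2\sqrt k\,(\mathbb E\operatorname{tr}M^4)^{1/2}}\gtrsim d .
$$

Using (IV.1) and a union bound again, we get, with high probability,
$$
\phi(u_0)\ge cd\,\|u_0\|_F-\delta\qquad\text{for all }u_0\in\mathcal U_0. \tag{IV.7}
$$
Now take any unit $u\in\mathcal K$, approximate it by a compatible pair, and let $s=\|u_1\|_F$. Since $\phi$ is $O(d)$-Lipschitz, (IV.6) and (IV.7) give
$$
\phi(u)\ge\max\{\gamma s,\ cd-O(ds)\}-O(\delta).
$$
If $s$ is below a small numerical constant, the second entry is $\gtrsim d\gtrsim\gamma$. Otherwise, the first entry is $\gtrsim\gamma$. As $\delta=o(\gamma)$, Proposition IV.1 follows. $\square$

### G. Final result

If $\nu=1$ and $r<d$, Theorem I.3 follows from Proposition I.1. So we may assume $r\ge d$ when $\nu=1$.

By unitary invariance, we can write $W=U\Lambda U^\dagger$, where $\Lambda$ lists the eigenvalues in increasing order and $U$ is an independent Haar unitary. Let $U_0$ consist of the first $k$ columns of $U$. Set $V=U_0(G^\dagger G)^{1/2}$, where $G$ is an independent $d^2\times k$ Gaussian matrix. By the polar decomposition, $V$ is Gaussian. With high probability, $\|V\|\le2d$.

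Next we remove the normalization. If $\nu=2$, let $R=I$. If $\nu=1$, write $T=rd(I+D)$, and let $R=I\otimes(I+D)^{1/2}$. In both cases, $R\Gamma R=W/(rd)$. The Wishart bound gives $\|D\|\lesssim r^{-1/2}$, and $R(A\otimes I)R=A\otimes I+A\otimes D$. So by (IV.2),
$$
\|V^\dagger(RNR-N)V\|_F\lesssim\sqrt d\,\|N\|_F\qquad\text{for all }N\in\mathcal N_\nu .
$$
Since $\sqrt d=o(\gamma)$, Proposition IV.1 remains true with $RV$ in place of $V$.

*Part (a).* Consider any $k\in[d,3d]$ with $\gamma=\omega(\mathcal S)-\omega(\mathcal N_\nu)\ge\frac12d^{6/7}$. Given $\Gamma'\in\mathcal P_\nu$, write $\Gamma'-\Gamma=N+H'$, with $N\in\mathcal N_\nu$ and $H'\perp\mathcal N_2$. Positivity of $\Gamma'$ gives
$$
-V^\dagger RNRV\preceq V^\dagger R(\Gamma+H')RV .
$$
We apply Proposition IV.1 to $u=-N$, and bound $H'$ by (III.1). With high probability, for all $\Gamma'\in\mathcal P_\nu$,
$$
\gamma\,\|\Gamma'-\Gamma\|_F\lesssim\frac{\|V^\dagger WV\|_F}{rd}+d^2\,\|y_{\Gamma'}-y_\Gamma\|_{L^2}. \tag{IV.8}
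$$
Under the hypothesis of (a), we may take $k=\min\{d^2-r,3d\}$. Then $WV=0$, so $\Gamma$ is identifiable.

*Part (b).* Take $k=\max\{d^2-r,d\}$, and apply Proposition IV.1 with the cones in the other order. It shows that no nonzero $\sigma\succeq0$ is orthogonal to the subspace $\{V^\dagger RNRV:N\in\mathcal N_\nu\}$. By the separation theorem, this subspace contains a positive definite matrix.

The range of $V$ contains $\ker W$, so the corresponding matrix $RNR$ is positive definite on $\ker W$. A Schur complement shows that $W+sRNR\succ0$ for small $s>0$. Thus $\Gamma+sN/(rd)\succ0$, and the fiber contains a neighborhood of this point in $\Gamma+\mathcal N_\nu$. This completes the proof of Theorem I.3. $\square$

## V. Uniformly Random Channels

We now take $\nu=1$ and $r=d^2$, and keep the notation of Section IV-G. All estimates below hold with probability $1-O(1/d)$. If two Choi matrices differ by $A\otimes I$, then the channels differ by the map $\rho\mapsto\operatorname{tr}(\rho)A$, whose diamond norm is $\|A\|_*$.

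Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $W$. We show in the Appendix that, for any fixed $\epsilon>0$,
$$
\lambda_{3d}\lesssim1,\qquad\lambda_j\ge\Big(\frac j{8d}\Big)^2\quad\text{for all }j>\epsilon d . \tag{V.1}
$$

### A. Upper-bounding the diameter

Take $k=3d$, so that $\gamma\ge d$. Then $\|V^\dagger WV\|_F\le\|V\|^2\sqrt k\,\lambda_k\lesssim d^{5/2}$. If $\Gamma+A\otimes I$ lies in the fiber, then (IV.8) gives
$$
\|A\|_*\le\sqrt d\,\|A\|_F=\|A\otimes I\|_F\lesssim d^{-3/2}.
$$

### B. Lower-bounding the diameter

Now take $k=\lfloor\epsilon d\rfloor$, for a small numerical constant $\epsilon$, and define $U_0$ and $V$ as before. We will construct an invisible perturbation that raises the $k$ smallest eigenvalues. Let $A$ be the traceless part of $\operatorname{tr}_2(VV^\dagger)$. The Wishart bound gives $\|A\|\lesssim d\sqrt k$. We claim that
$$
V^\dagger(A\otimes I)V\succeq\tfrac12d^3I . \tag{V.2}
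$$

Fix a unit vector $z\in\mathbb C^k$, and write $Vz=\operatorname{vec}(K)$. By completing $z$ to an orthonormal basis, we get $A=B+A'$. Here $B$ is the traceless part of $KK^\dagger$, and $A'$ is the traceless part of an independent Wishart matrix. Thus
$$
z^\dagger V^\dagger(A\otimes I)Vz=\operatorname{tr}\big[(KK^\dagger)^2\big]-\tfrac1d\|K\|_F^4+\operatorname{tr}(K^\dagger A'K).
$$
The Schatten 4-norm and the Frobenius norm are 1-Lipschitz, and their fourth moments are $2d^3$ and $d^4+d^2$. So, with probability $1-O(e^{-d})$, the first two terms sum to $(1+o(1))d^3$. With the same probability, $\|A'\|\lesssim d\sqrt k$, and Bernstein's inequality bounds the last term by $O(\sqrt\epsilon\,d^3)$.

We fix $\epsilon$ so small that the total is within $d^3/4$ of $d^3$, and so that $9^{2k}\le e^{d/2}$. A union bound over a $1/4$-net of vectors $z$ then proves (V.2).

Taking the trace in (V.2) gives $\|A\|_F^2\ge kd^3/2$, and hence
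$$
\|A\|_*\ge\|A\|_F^2/\|A\|\gtrsim d^{5/2}.
$$
Put $N=d^{-1}A\otimes I$. Then $\|N\|\lesssim\sqrt d$. Also $U_0^\dagger NU_0\succeq I/8$, by (V.2) and $\|V\|\le2d$.

It remains to control the other eigenvectors. For $l\ge1$, let $U_l$ consist of the columns of $U$ with indices in $(2^{l-1}k,2^lk]$. By (V.1), $U_l^\dagger WU_l\succeq c4^lI$. Conditionally on $V$, all these columns form a Haar-random basis of the orthogonal complement of its range.

Fix $0\le i\le l$ with $l\ge1$, and unit vectors $x,x'$. The quantity $x^\dagger U_i^\dagger NU_lx'$ is a $2\|N\|$-Lipschitz function of this basis. Since $\operatorname{tr}N=0$, its mean has modulus at most $k\|N\|/(d^2-k)=o(1)$. Haar concentration, with nets of size $e^{O(2^ld)}$, gives
$$
\|U_i^\dagger NU_l\|\lesssim2^{l/2}
$$
with failure probability at most $e^{-2^ld}$. So we may assume this for all such $i$ and $l$.

For a vector $x=\sum_{l\ge0}U_lx_l$, let $a^2=\sum_{l\ge1}4^l\|x_l\|_2^2$. Then $\|x_l\|_2\le2^{-l}a$ for $l\geq 1$, and summing the geometric series gives
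$$
x^\dagger(W+sN)x\ge ca^2+\tfrac s8\|x_0\|_2^2-O(s)\big(a\|x_0\|_2+a^2\big)\ge\tfrac s{16}\|x\|_2^2,
$$
for a small numerical constant $s>0$.

Finally, $\|RNR-N\|\le\|N\|\|D\|=O(d^{-1/2})$. Hence $W+sRNR\succeq0$, and $\Gamma+sd^{-4}A\otimes I$ lies in the fiber. Its diamond distance from $\Gamma$ is $sd^{-4}\|A\|_*\gtrsim d^{-3/2}$.

### C. Final result

It remains to estimate $\Delta=\mathcal E(I)-I$. We have $\mathcal E(I)=\sum_jG_j(\sum_iG_i^\dagger G_i)^{-1}G_j^\dagger$. Two applications of the Wishart bound give $\|\Delta\|\lesssim1/d$, so $\|\Delta\|_*\lesssim1$.

The second-moment formula in [9, Eq. (32)] gives
$$
\mathbb E\|\Delta\|_F^2=\frac{d(d^2-1)(r-1)}{d^2r^2-1}=\frac{1+o(1)}d .
$$
Also, $\mathcal E(I)=JJ^\dagger$, where $J$ is a reshaping of the Stinespring isometry and $\|J\|_F=\sqrt d$. So $\|\Delta\|_F$ is a $2\sqrt d$-Lipschitz function of a Haar unitary of size $d^3$. By Haar concentration, $\|\Delta\|_F^2\gtrsim1/d$. Therefore $\|\Delta\|_*\ge\|\Delta\|_F^2/\|\Delta\|\gtrsim1$, and Theorem I.4 follows. $\square$

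## VI. Quantum Process Tomography

### A. Noisy gates

A gate in the laboratory usually has full Kraus rank, and it does not resemble a random channel. However, it usually keeps a few inputs distinguishable. This is enough to make its fiber small.

**Proposition VI.1.** *Let $\mathcal E$ be a channel. Suppose there are states $\rho_1,\rho_2,\rho_3$ and a measurement $(M_1,M_2,M_3)$ with $\frac13\sum_i\operatorname{tr}(M_i\mathcal E(\rho_i))\ge1-\epsilon$. Then every channel with the same average gate fidelities is within $9\epsilon$ of $\mathcal E$ in diamond norm.*

*Proof:* Such a channel has the form $\rho\mapsto\mathcal E(\rho)+\operatorname{tr}(\rho)A$, with $\operatorname{tr}A=0$. Hence $A\succeq-\mathcal E(\rho_i)$ for each $i$. After an isometric embedding of the output space, we may assume that the $M_i$ are orthogonal projectors summing to $I$.

Let $B_i=(I-M_i)A(I-M_i)$. The negative part of $B_i$ has trace at most $\operatorname{tr}((I-M_i)\mathcal E(\rho_i))$, and $\sum_i\operatorname{tr}B_i=0$. So $B=\sum_iB_i$ satisfies $\|B\|_*\le6\epsilon$.

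Expanding gives $B=A+\sum_iM_iAM_i$, and therefore $A=B-\frac12\sum_iM_iBM_i$. Thus $\|A\|_*\le\frac32\|B\|_*\le9\epsilon$. $\square$

For example, consider any unitary gate on $n$ qubits, followed by a fixed non-constant noise channel on each qubit. Three suitable single-qubit states give distinct outcome probabilities for some two-outcome measurement after the noise. Repetition then gives $\epsilon=e^{-\Omega(n)}$. So the exact fidelities determine this noisy gate, among all $n$-qubit channels, up to an exponentially small error.

### B. Two further thresholds

The quantum Doeblin coefficient of a channel is $\max\{\operatorname{tr}B:B=B^\dagger,\ B\otimes I\preceq\Gamma\}$ [26]. Separating the trace of $B$, we see that it is positive exactly when $\mathcal F_1(\Gamma)$ contains a positive definite matrix. By Theorem I.3, for a random channel it changes from zero to positive at Kraus rank $d^2-\sqrt2\,d+O(d^{6/7})$.

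Next, consider a Haar-random $k$-dimensional subspace of $\mathbb C^{d\times d}$. If $k\ge\sqrt{2\nu}\,d+d^{6/7}$, Section IV shows that, with high probability, no nonzero element of $\mathcal N_\nu$ is positive semidefinite on it. By separation, the subspace is then the support of a positive semidefinite matrix orthogonal to $\mathcal N_\nu$. If $k\le\sqrt{2\nu}\,d-d^{6/7}$, then with high probability some element of $\mathcal N_\nu$ is positive definite on the subspace, which rules out such a matrix.

The distribution of the subspace is symmetric in the two tensor factors. We conclude that the threshold for being spanned by the Kraus operators of a channel is $k\sim\sqrt2\,d$. For a unital channel, it is $k\sim2d$.

## Appendix: Small Eigenvalues of a Square Wishart Matrix

Estimates such as (V.1) go back to Szarek [27]. We give a short proof of the version that we use. Write $W=GG^\dagger$, where $G$ is a $d^2\times d^2$ Gaussian matrix. For $t>0$, let
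$$
S(t)=\sum_j\frac t{\lambda_j+t},\qquad n(t)=\#\{j:\lambda_j\le t\}.
$$
Integration by parts in the entries of $G$ gives
$$
\mathbb E\operatorname{tr}\big[W(W+tI)^{-1}\big]=t\,\mathbb E\big(\operatorname{tr}(W+tI)^{-1}\big)^2 .
$$
Equivalently, $\mathbb ES(t)^2+t\,\mathbb ES(t)=d^2t$. In particular, $\mathbb ES(t)\le d\sqrt t$. The Poincaré inequality gives
$$
\operatorname{Var}S(t)\le2\,\mathbb E\sum_j\frac{t^2\lambda_j}{(\lambda_j+t)^4}\le\frac{2\,\mathbb ES(t)}t\le\frac{2d}{\sqrt t}.
$$
It follows that $\mathbb ES(t)=d\sqrt t-O(1)$ for each fixed $t$.

The function $\frac t{x+t}-\frac13\cdot\frac{4t}{x+4t}$ is at most $1$ for $x\ge0$, and is negative for $x>8t$. Hence $n(8t)\ge S(t)-\frac13S(4t)$. For $t=144$, the right side has mean $4d-O(1)$ and variance $O(d)$. So $\lambda_{3d}\le1152$ with probability $1-O(1/d)$.

For the lower bound, Chebyshev's inequality gives $\Pr[S(t)>2d\sqrt t]\le2/(dt^{3/2})$. We sum this over $t=4^lt_0$ for $l\ge0$, where $t_0=(\epsilon/8)^2$. Since $n(t)\le2S(t)$ and $n$ is nondecreasing, we get $n(t)\le8d\sqrt t$ for all $t\ge t_0$, with probability $1-O(1/d)$. If $j>\epsilon d$, this forces $\lambda_j>t_0$, and then $j\le n(\lambda_j)\le8d\sqrt{\lambda_j}$. This proves (V.1). $\square$
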